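# Learning Arbitrarily Large Concepts from Small Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the infinite attribute model, monotone $K$-CNF formulas can be learned with a number of mistakes that depends on the size $n$ of the examples but not on the size of the formula. This paper asks which other classes have that property. For classes closed under renaming attributes and fixing them to be present, there are only two possibilities. Either no such bound exists even for examples of size one, or there is a bound polynomial in $n$. The deciding quantity is the number of attributes whose addition to an example changes its label. If this is at most $K_0$ on negative examples and $K_1$ on positive ones, then $O(n^{K_0+K_1}\log n)$ mistakes suffice. The exponent is best possible unless $K_0=K_1=1$, where the optimal bound is $\Theta(n\log n)$. These bounds ignore running time, but with membership queries the same dichotomy holds for polynomial-time learning.

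**Keywords:** Mistake bounds, infinite attribute spaces, sensitivity, membership queries.

**Running head:** *Large Concepts from Small Examples*

## 1 Introduction

Imagine a machine that must learn which applications an office will approve. The office follows a rule book that has been growing for a century and may mention millions of circumstances. Each application, however, lists only a few. We might hope that the machine's errors could be bounded in terms of the length of an application alone. Whether this hope is reasonable depends on what kind of rules the book may contain.

The infinite attribute model of Blum (1992) is a natural setting for this question. An example is a list of at most $n$ attributes from an unlimited vocabulary, and the learner may make a number of mistakes polynomial in $n$ and the size of the target concept. One of Blum's results does not use its full allowance: his algorithm for monotone $K$-CNF makes at most $(n+1)^K$ mistakes however long the formula is. His bounds for disjunctions and for general $K$-CNF do grow with the target. So do the general conversions given there and by Blum, Hellerstein, and Littlestone (1995). We will call a bound *size-free* if it does not, and we ask which classes have one.

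The answer rests on a local test. Take an example, and count the attributes that would change its label if added to it. Under two mild closure conditions, a class has a size-free bound exactly when this count is bounded. The mistake bound is then automatically polynomial, so no such class has an optimal bound like $2^n$ or $n^{\log n}$. We also find the worst possible exponent. A monotone $K$-CNF has count at most $K$, but it is far from the hardest concept with this property. For $K=1,2,3,4,\ldots$, the class of all concepts with count at most $K$ has exponent $1,4,6,8,\ldots$.

Our count is a one-directional form of the *sensitivity* of a Boolean function. A related measure, monotone block sensitivity, is used in communication complexity by Knop et al. (2021). For ordinary sensitivity $s$, Simon (1983) showed that there are at most $s4^s$ relevant variables, and Gopalan et al. (2016a) showed that the function is determined by its values on a Hamming ball of radius $2s$. Our concepts can have unbounded ordinary sensitivity, as a long conjunction shows. We adapt both arguments, but together they yield only the exponent $4K^2$. The main new step, which brings this down to $2K$, is that the values on a suitably chosen *random* ball have a short description.

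Two things are left unsettled. Our upper and lower bounds generally differ by a factor of $\log n$, and our general learner without queries does not run in polynomial time.

## 2 Size-free learning

Let $A$ be a countably infinite set of attributes. An *example* is a finite set $x\subseteq A$, and its *size* is $|x|$. A *concept* $f$ gives each example a label in $\{0,1\}$ and depends only on a finite set $R_f$ of relevant attributes. We write $x+a$ for $x\cup\{a\}$ and $x-a$ for $x\setminus\{a\}$. Logarithms are to base 2.

An adversary presents examples one at a time. The learner predicts the label of each under an unknown target $f_T$ from a class $C$, and is then told the truth. Let $opt_n(C)$ be the best worst-case number of mistakes achievable by a deterministic learner when all examples have size at most $n$. The worst case is over all targets in $C$, and running time is ignored. We say that $C$ has a *size-free* bound if $opt_n(C)$ is finite for every $n$.

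A class *shatters* a set of examples if it realizes every labeling of them. If $C$ shatters $d$ examples of size at most $n$, then $opt_n(C)\ge d$. In the other direction, the Halving Algorithm learns any finite collection $H$ of functions with at most $\log|H|$ mistakes (Littlestone, 1988).

**Definition 1** *A class $C$ is* naming invariant *if $f\circ\pi\in C$ for every $f\in C$ and every permutation $\pi$ of $A$. It is* closed *if, in addition, it contains the concept $f_u(x)=f(x\cup u)$ for every $f\in C$ and every finite $u\subseteq A$.*

Conjunctions, disjunctions, $K$-CNF, $K$-DNF and decision lists all form closed classes, once the constant concepts are included.

**Definition 2** *An attribute $a\notin x$ is* critical *for $f$ at $x$ if $f(x+a)\ne f(x)$. The class $U(K_0,K_1)$ consists of all concepts having at most $K_0$ critical attributes at every negative example and at most $K_1$ at every positive example.*

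This class is closed. Throughout, we write $w=K_0+K_1$ and assume $w\ge1$. Asymptotic bounds treat $w$ as a constant.

Notice that $U(K,0)$ is exactly monotone $K$-CNF. At a negative example of such a formula, every critical attribute belongs to any given unsatisfied clause. Conversely, a concept $f\in U(K,0)$ is monotone. If $x$ is a maximal negative subset of $R_f$, then every attribute of $R_f\setminus x$ is critical at $x$. These sets therefore have size at most $K$, and they are the clauses of a formula for $f$.

Allowing $K_1>0$ admits many other concepts.

- Any Boolean combination of $t$ monotone $K$-CNF formulas lies in $U(tK,tK)$.
- A decision list of any length lies in $U(K,K)$ if each of its tests asks that some $K$ or fewer attributes all be absent. Only the attributes in the first successful test can be critical.
- Fix a tournament on finitely many attributes, and call an example positive if one of its missing attributes beats all the other missing ones. At a positive example, only this winner can be critical. At a negative example, each critical attribute is the only missing attribute that beats some other missing one. A tournament has at most three vertices with exactly one loss, so the concept lies in $U(3,1)$.

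The next three sections prove the following.

**Theorem 1** *For every closed class $C$, exactly one of the following holds.*

*(a) $C\subseteq U(K_0,K_1)$ for some $K_0,K_1$. In this case $opt_n(C)=O(n^{K_0+K_1}\log n)$. With membership queries, $C$ can be learned with polynomial bounds on mistakes, queries and time per stage, none of which depends on the target.*

*(b) $C$ shatters arbitrarily large sets of examples of size one. In this case $opt_1(C)=\infty$. With membership queries, the number of mistakes plus queries is still unbounded.*

## 3 Learning algorithms

We begin with monotone $K$-CNF, where the optimal bound can be found exactly. Blum's algorithm keeps a conjunction of monotone clauses, which we may take to be initially just the empty clause. On a mistake at $x$, it replaces each unsatisfied clause by its extensions with one attribute of $x$, and discards clauses longer than $K$. Blum shows that it errs only on positive examples.

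We use the skew form of Bollobás's theorem (Frankl, 1982; Kalai, 1984). It states that if sets $x_1,\ldots,x_M$ of size at most $n$ and $c_1,\ldots,c_M$ of size at most $K$ satisfy $x_i\cap c_i=\emptyset$ for all $i$ and $x_j\cap c_i\neq\emptyset$ for all $j<i$, then $M\le\binom{n+K}{K}$.

**Theorem 2** *$opt_n(U(K,0))=\binom{n+K}{K}$, and Blum's algorithm achieves this bound.*

**Proof:** Let $x_i$ be the example causing the $i$th mistake, and let $c_i$ be a clause of the hypothesis that it fails to satisfy. By induction, every clause in the hypothesis meets all earlier examples $x_j$. The theorem just quoted gives the upper bound.

For the lower bound, consider the $n$-element subsets of a set of $n+K$ attributes. The complement of each is a clause that it alone fails to satisfy, so these examples are shattered. ∎

This argument relies on having clauses to eliminate. For general $U(K_0,K_1)$ we have no such representation, and we must first construct one.

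### 3.1 What small examples can reveal

Let $f\in U(K_0,K_1)$, and take any $w+1$ attributes outside an example $x$. If $x$ is negative, at most $K_0$ of them make $x+a$ positive. If $x$ is positive, at least $w+1-K_1=K_0+1$ do. So we have the following rule:

> Given $w+1$ attributes $a\notin x$, we have $f(x)=1$ if and only if $f(x+a)=1$ for more than $K_0$ of them. $(*)$

This is a one-directional version of the majority rule of Gopalan et al. (2016a), and the next proof follows their method of moving a Hamming ball.

**Lemma 1** *Let $z$ be a finite set and $f\in U(K_0,K_1)$. The values $f(z\setminus B)$, for $B\subseteq z$ with $|B|\le w$, determine $f(x)$ for every $x\subseteq z$. Moreover, $f(x)$ can be computed from them in time polynomial in $|z|$.*

**Proof:** Write $z\setminus x=\{b_1,\ldots,b_\ell\}$ and $z_j=x\cup\{b_1,\ldots,b_j\}$. Let table $j$ list the values $f(z_j\setminus B)$ for $B\subseteq\{b_1,\ldots,b_j\}$ with $|B|\le w$. We are given table $\ell$, and table $0$ is $f(x)$.

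An entry of table $j-1$ has the form $f(z_j\setminus B')$, where $B'=B+b_j$. If $|B'|\le w$, it appears in table $j$. Otherwise $|B'|=w+1$, and table $j$ contains $f((z_j\setminus B')+b)$ for every $b\in B'$. Rule $(*)$ then gives the entry. ∎

**Definition 3** *Let $R_n(f)$ be the set of attributes that are critical for $f$ at some example of size at most $n-1$.*

If $|x|\le n$, we can remove the attributes outside $R_n(f)$ one at a time without changing the label, so $f(x)=f(x\cap R_n(f))$. We now bound the size of $R_n(f)$ by a biased version of Simon's argument. A *$q$-deletion* of a finite set is the random subset obtained by deleting each element independently with probability $q$.

**Lemma 2** *If $f\in U(K_0,K_1)$ and $0<q<1$, then $|R_n(f)|\le wq^{-w}(1-q)^{1-n}$. In particular,*

$$|R_n(f)|\le ew(n+1)^w\qquad\text{and}\qquad |R_w(f)|\le 8^w .$$

**Proof:** Let $z$ be a $q$-deletion of $R_f$. Fix $a\in R_n(f)$, and let $D$ be the family of subsets of $R_f-a$ at which $a$ is critical.

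Suppose that $x\in D$ and $b\in R_f\setminus(x+a)$, but $x+b\notin D$. Then $b$ is critical at $x$ or at $x+a$. These two examples have opposite labels, so they have at most $w$ critical attributes between them, and one of those is $a$. Thus each $x\in D$ has at most $w-1$ such attributes $b$.

We claim that for all $x\in D$ and $W\subseteq R_f\setminus(x+a)$,

$$\Pr[\,x\cup(z\cap W)\in D\,]\ge q^{w-1}.$$

We use induction on $|W|$. If $|W|\le w-1$, then $z\cap W$ is empty with at least this probability. Otherwise some $b\in W$ has $x+b\in D$. Condition on whether $b\in z$, and apply the inductive hypothesis to $(x+b,W-b)$ or to $(x,W-b)$. This proves the claim.

Now choose $x\in D$ of size at most $n-1$, and let $W=R_f\setminus(x+a)$. The events $x\subseteq z$ and $a\notin z$ are independent of each other and of $z\cap W$. So,

$$\Pr[\,a\text{ is critical at }z\,]\ge(1-q)^{n-1}q^w.$$

At most $w$ attributes are critical at any $z$, and summing over $a$ gives the general bound. For the two special cases, take $q=1/(n+1)$ and $q=1/2$. ∎

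Lemmas 1 and 2 let us describe the behavior of $f$ on small examples by naming $O(n^w)$ attributes and giving a table of $O(n^{w^2})$ bits. This table is much longer than it needs to be.

### 3.2 Short summaries

The idea is to choose the set $z$ in Lemma 1 at random, and to store the table as the list of nonzero coefficients of a polynomial modulo 2. Deleting attributes at rate $1/(n+1)$ makes this list short. At the same time, it leaves any given example of size $n$ inside $z$ with constant probability.

**Definition 4** *The* summary *of $f$ at a finite set $z$ is*

$$\Sigma_z(f)=\Big\{S\subseteq z\;:\;|S|\le w\ \text{ and }\ \bigoplus_{B\subseteq S}f(z\setminus B)=1\Big\}.$$

By Möbius inversion, for $B\subseteq z$ with $|B|\le w$, the value $f(z\setminus B)$ is the parity of the number of members of $\Sigma_z(f)$ contained in $B$. So, by Lemma 1, two concepts in $U(K_0,K_1)$ with the same summary at $z$ agree on all subsets of $z$.

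**Lemma 3** *Let $V$ be any finite set of attributes, and let $z$ be a $\frac1{n+1}$-deletion of $V$. For every $f\in U(K_0,K_1)$,*

$$\mathbf E\,|\Sigma_z(f)|\le 2\cdot 8^{w^2}n^w .$$

**Proof:** Let $P(z)$ denote the probability of $z$. For disjoint $u,S\subseteq V$, we have $P(u\cup S)=n^{|S|}P(u)$. Call $S$ *odd over $u$* if $\bigoplus_{B\subseteq S}f(u\cup B)=1$. A set $S\subseteq z$ of size at most $w$ belongs to $\Sigma_z(f)$ exactly when it is odd over $z\setminus S$. Substituting $u=z\setminus S$ gives

$$\mathbf E\,|\Sigma_z(f)|=\sum_{k=0}^w n^k\sum_{u\subseteq V}P(u)\,\big|\{S\subseteq V\setminus u:\ |S|=k,\ S\text{ odd over }u\}\big|.$$

Suppose $S$ is odd over $u$, with $|S|\le w$, and let $a\in S$. Then $a$ is critical for $f_u$ at some subset of $S-a$, since otherwise the terms of the sum would cancel in pairs. Hence $S\subseteq R_w(f_u)$. Because $f_u\in U(K_0,K_1)$, Lemma 2 gives $|R_w(f_u)|\le8^w$. So, for each $u$, at most $8^{wk}$ sets of size $k$ are odd over $u$, and

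$$\mathbf E\,|\Sigma_z(f)|\le\sum_{k=0}^w(8^wn)^k\le2(8^wn)^w. \qquad ∎$$

The substitution in this proof is of the kind used to prove switching lemmas. See Gopalan et al. (2016b) for such a lemma for ordinary sensitivity.

### 3.3 Voting over summaries

We first assume that all examples are subsets of a known set $V$ of $m$ attributes. Each $z\subseteq V$ runs a weighted Halving Algorithm (Littlestone and Warmuth, 1994) that favors short summaries. It abstains on examples that it does not contain, like the "specialists" of Freund et al. (1997). Let $P$ be as above, and let $N\le(m+1)^w$ be the number of subsets of $V$ of size at most $w$.

**VOTE-OVER-SUMMARIES**

1. For each $z\subseteq V$, let $H_z$ be the set of functions obtained by restricting concepts of $U(K_0,K_1)$ to the subsets of $z$. Give each $h\in H_z$ the weight $N^{-|\Sigma_z(h)|}$.

2. On example $x$, each $z\supseteq x$ casts a vote of strength $P(z)$ for the label favored by the weighted majority of $H_z$. Predict the label with the greater total vote. Break all ties arbitrarily.

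3. After a mistake on $x$, for each $z\supseteq x$, delete from $H_z$ the functions that mislabel $x$.

To get rid of $V$, we use the device of Blum, Hellerstein, and Littlestone (1995) of naming attributes only when they occur in mistakes.

**Lemma 4** *Let $C$ be naming invariant, and let $V$ be a set of $nT$ attributes. If some learner for $C$ always makes fewer than $T$ mistakes on subsets of $V$ of size at most $n$, then $opt_n(C)<T$.*

**Proof:** We keep a one-to-one map from the attributes that have occurred in mistakes into $V$. Given $x$, extend the map to $x$, pass the image of $x$ to the given learner, and use its prediction. If the prediction is correct, undo the extension and restore the learner's previous state. Otherwise keep the extension and tell the learner the label. There is room to extend the map as long as fewer than $T$ mistakes have occurred.

Suppose $T$ mistakes occur. Extend the final map to a permutation $\pi$ of $A$. The given learner has then made $T$ mistakes on examples labeled by $f_T\circ\pi^{-1}\in C$, which is a contradiction. ∎

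**Theorem 3** *VOTE-OVER-SUMMARIES makes $O(n^w\log(m+1))$ mistakes on any target in $U(K_0,K_1)$. Consequently, $opt_n(U(K_0,K_1))=O(n^w\log n)$.*

**Proof:** Distinct members of $H_z$ have distinct summaries, so the initial weight of $H_z$ is at most $(1+1/N)^N\le e$. Let $M_z$ be the number of our mistakes on which $z$ cast a wrong vote. Each of these removes at least half the weight of $H_z$, and the restriction of $f_T$ is never removed. Therefore,

$$M_z\le2+|\Sigma_z(f_T)|\log N .$$

On an example of size at most $n$, the votes cast have total strength at least $(1-\frac1{n+1})^n\ge1/e$. When we make a mistake, at least half of this strength is wrong. So, if we make $M$ mistakes, Lemma 3 gives

$$\frac M{2e}\;\le\;\sum_zP(z)M_z\;\le\;2+2w\,8^{w^2}n^w\log(m+1).$$

This proves the first statement. For the second, let $m=nT$, where $T=\lceil c\,n^w\log(n+1)\rceil$. If $c$ is large enough in terms of $w$, the bound above gives $M<T$, and Lemma 4 applies. ∎

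The learner need not know $n$. It can use the least sufficient power of two, and restart whenever a larger example arrives. This changes the bound by only a constant factor.

## 4 Limits on the mistake bound

### 4.1 Many critical attributes

**Lemma 5** *If $C$ is naming invariant and $f\in C$, then $C$ shatters a set of at least $|R_n(f)|/(2n-1)$ nonempty examples of size at most $n$.*

**Proof:** For each $a\in R_n(f)$, choose an example $x_a$ of size at most $n-1$ at which $a$ is critical. Form a graph on $R_n(f)$ by joining each $a$ to the members of $x_a\cap R_n(f)$. Every subgraph has average degree at most $2n-2$, so the graph can be colored with $2n-1$ colors. Let $I$ be a largest color class. Then $x_a\cap I=\emptyset$ for all $a\in I$.

Given $J\subseteq I$, let $\pi$ exchange the attributes of $J$ with attributes lying outside $R_f$ and outside every $x_a$. For $a\in I$, the concept $f\circ\pi$ gives $x_a+a$ the label $f(x_a)$ if $a\in J$, and the opposite label otherwise. So these examples are shattered. ∎

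Now suppose a closed class $C$ is contained in no $U(K_0,K_1)$. For every $d$, some $f\in C$ has $d$ critical attributes at some example $u$. Then $f_u\in C$ and $|R_1(f_u)|\ge d$, so $C$ shatters $d$ examples of size one. Together with Theorem 3, this proves all of Theorem 1 except the statements about queries.

It also explains why monotone $K$-CNF stands out among the familiar classes.

**Corollary 1** *Let $C$ be a closed class that either consists of monotone concepts or contains the conjunction of any two of its members. Then $C$ has a size-free bound if and only if it is a subclass of monotone $K$-CNF for some $K$.*

**Proof:** One direction is Theorem 2. For the other, we know that $C\subseteq U(K_0,K_1)$, and it is enough to show that no concept in $C$ has a critical attribute at a positive example. For monotone concepts this is immediate. In the second case, suppose that $f\in C$ has one. The conjunction of $d$ copies of $f$ on disjoint sets of attributes then has an example with $d$ critical attributes, which is impossible for large $d$. ∎

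### 4.2 The exponent

We next show that $K_0$ and $K_1$ really do add. The construction spends $K_0$ on choosing a subconcept and $K_1$ on evaluating it.

**Theorem 4** *If $\max(K_0,K_1)\ge2$, then $opt_n(U(K_0,K_1))\ge\lfloor n/w\rfloor^{w}$.*

**Proof:** Negating all concepts exchanges $K_0$ and $K_1$, so assume $K_0\ge2$. Take disjoint sets $P_1,\ldots,P_{K_0},Q_1,\ldots,Q_{K_1}$ of $\lfloor n/w\rfloor$ attributes each, and let $V$ be their union. A *transversal* is a set consisting of one attribute from each of these $w$ sets. For any family $H$ of transversals, define $f_H(x)$ by the first of the following rules that applies.

1. If $x$ misses two or more attributes of some $P_i$, it is negative.
2. If $x$ contains all of some $P_i$, it is positive.
3. Otherwise $x$ misses exactly one attribute of each $P_i$. It is positive if and only if it is disjoint from some member of $H$.

We count the critical attributes in each case.

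Under rule 1, fix two missing attributes of the same $P_i$. Adding any other attribute leaves rule 1 in force, so at most $2\le K_0$ are critical.

Under rule 2, adding an attribute leaves rule 2 in force, so none is critical.

A negative example under rule 3 stays negative unless we add one of the $K_0$ missing attributes of the sets $P_i$.

For a positive example under rule 3, fix a member $\tau$ of $H$ disjoint from it. Adding a missing attribute of some $P_i$ leads to rule 2, so the example stays positive. Adding an attribute outside $\tau$ also leaves it positive. Thus only the $K_1$ attributes of $\tau$ in the sets $Q_j$ can be critical.

So $f_H\in U(K_0,K_1)$. For each transversal $\tau$, the example $V\setminus\tau$ has size at most $n$ and is positive exactly when $\tau\in H$. These $\lfloor n/w\rfloor^w$ examples are therefore shattered. ∎

Notice that this construction uses at most $n$ attributes in all. On a space of $n$ attributes, Lemma 1 and the Halving Algorithm give a matching bound of $O(n^w)$. So, for these classes, enlarging the vocabulary from $n$ attributes to infinitely many costs at most a factor of $O(\log n)$.

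### 4.3 The exceptional case

Theorem 2 and negation cover $w=1$. The only remaining case is $K_0=K_1=1$, and here the exponent drops.

**Theorem 5** *$opt_n(U(1,1))=\Theta(n\log n)$.*

**Proof:** An *absence list* is a sequence of attributes, each colored 0 or 1, together with a default label. It gives an example the color of the first attribute the example misses, or the default if it misses none. Every absence list is in $U(1,1)$. We first prove the converse.

Let $f\in U(1,1)$, and put $g(B)=f(R_f\setminus B)$ for $B\subseteq R_f$. Each $B$ has at most one element whose removal changes $g$. Give each $a\in R_f$ the color $g(\{a\})$. A pair of attributes of the same color must have that color as its value, and a triple must have the majority value of its three pairs. For $a$ and $b$ of different colors, draw an arc $a\to b$ if $g(\{a,b\})$ is the color of $a$.

Suppose there is a cycle $a\to b\to a'\to b'\to a$, where $a$ and $a'$ have color 0. Then $\{a,a',b\}$ and $\{a,a',b'\}$ have value 0, while $\{a,b,b'\}$ and $\{a',b,b'\}$ have value 1. Whatever the value of $\{a,a',b,b'\}$, two removals change it, which is impossible. A longer cycle can be shortened using the arc between its first and fourth vertices. So there are no cycles at all.

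Order the attributes so that every arc points forward, and take the default to be $g(\emptyset)$. The resulting list agrees with $f$ on $R_f\setminus B$ whenever $|B|\le2$. By Lemma 1, it equals $f$.

For the upper bound, consider examples of size at most $n$ inside a set $V$ of $m$ attributes. We may cut a list at its first entry outside $V$ or at its $(n+1)$st entry, whichever comes first, and make that entry's color the default. So there are at most $2(2m+1)^n$ different behaviors, and the Halving Algorithm makes $O(n\log(m+1))$ mistakes. Lemma 4 now gives $O(n\log n)$.

For the lower bound, let $t=\lfloor n/2\rfloor$. List $a_1,\ldots,a_t$ in order with color 0, and insert each of $b_1,\ldots,b_t$, with color 1, into any of the $t+1$ gaps. The example containing all these attributes except $a_i$ and $b_j$ reveals which of the two comes first. By binary search on each gap in turn, the adversary can force $t\lfloor\log(t+1)\rfloor$ mistakes. ∎

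## 5 Using membership queries

We now let the learner ask for the labels of examples of its own choosing. As in Blum (1992), the bound $n$ applies to the adversary's examples, and the learner's queries may be larger.

The procedure below finds relevant attributes as in the conversions of Blum (1992) and Blum, Hellerstein, and Littlestone (1995). The difference is in the analysis: every attribute it finds lies in $R_n(f_T)$, so it stops early however large $R_{f_T}$ may be.

**LEARN-WITH-QUERIES**

1. Let $S=\emptyset$.

2. Query $S\setminus B$ for every $B\subseteq S$ with $|B|\le w$.

3. On example $x$, compute $f_T(x\cap S)$ using Lemma 1, and predict this value. Repeat until a mistake occurs.

4. After a mistake on $x$, start from $x\cap S$ and add the attributes of $x\setminus S$ one at a time, querying each set, until the label changes. Put the attribute that changed it into $S$, and return to step 2.

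**Theorem 6** *On any target in $U(K_0,K_1)$, LEARN-WITH-QUERIES makes at most $r=ew(n+1)^w$ mistakes and at most $(r+1)^{w+1}+rn$ queries. Its time per stage is polynomial in the written length of the longest example presented.*

**Proof:** A mistake means that $f_T(x)\neq f_T(x\cap S)$, so step 4 finds a new attribute within $n$ queries. That attribute is critical at a proper subset of $x$, and hence belongs to $R_n(f_T)$. By Lemma 2, this happens at most $r$ times. Step 2 therefore runs at most $r+1$ times, with at most $(r+1)^w$ queries each time. Every attribute of $S$ came from a presented example, so the time bound follows from Lemma 1. ∎

It remains to check that queries do not help in case (b) of Theorem 1. This is an instance of the known fact that shattering $d$ examples forces $\Omega(d)$ mistakes plus queries (Maass and Turán, 1992). We include the short argument.

The adversary begins with $2^d$ concepts, one for each labeling of the shattered set. It answers each query with the majority label among the surviving concepts. When asked for an example, it presents a shattered example on which each label is given by at least a quarter of the survivors, and it contradicts the prediction. Each step retains at least a quarter of the survivors. If no such example exists, then subadditivity of entropy shows that at most $2^{0.82d}$ concepts survive, since the binary entropy of $1/4$ is less than $0.82$. So the adversary can continue for at least $0.09d$ steps. This completes the proof of Theorem 1.

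## 6 Classes that are only naming invariant

Finally, we drop the requirement that attributes can be fixed to be present. The sets $R_n(f)$ still decide whether a size-free bound exists.

**Theorem 7** *Let $C$ be naming invariant. Then $opt_n(C)$ is finite if and only if $r=\sup_{f\in C}|R_n(f)|$ is finite. In that case, if $d$ is the largest number of examples of size at most $n$ shattered by $C$, then*

$$d\le opt_n(C)=O\big(nd\log(nd+1)\big).$$

**Proof:** If $r$ is infinite, then so is $opt_n(C)$, by Lemma 5.

Suppose $r$ is finite, and consider examples of size at most $n$ inside a set $V$ of $m$ attributes. The behavior of $f$ on these is determined by the set $R=R_n(f)\cap V$ and by the labels of the subsets of $R$ of size at most $n$. There are at most $(m+1)^r$ choices of $R$, and at most $2^{2^r}$ labelings for each. The Halving Algorithm and Lemma 4 show that $opt_n(C)$ is finite, and hence so is $d$.

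Sauer's lemma (1972) says that a class shattering no more than $d$ points has at most $(p+1)^d$ labelings of any $p$ points. We apply it with $p\le(r+1)^n$. The Halving Algorithm then makes at most

$$r\log(m+1)+d\,\big(n\log(r+1)+1\big)$$

mistakes on $V$. Lemma 5 gives $r\le2nd$, and Lemma 4 gives the stated bound. ∎

Polynomial growth, however, is lost. Given any function $G$ on the positive integers, let $f_j$ be the conjunction of $j$ attributes with a disjunction of $G(j)$ others. Let $C$ consist of all renamings of the concepts $f_j$. Since $R_n(f_j)$ is empty for $j\ge n$, every $opt_n(C)$ is finite. But for $n\ge 2$, renaming the disjoined attributes of $f_{n-1}$ shatters $G(n-1)$ examples of size $n$. So $opt_n(C)$ can grow as fast as we like, and the second closure condition in Theorem 1 cannot be omitted.

## 7 Conclusions

A closed class can be learned with a mistake bound independent of the target exactly when each example has a bounded number of critical attributes. Examples of size one already decide the matter, and a bound for them implies a polynomial bound for examples of every size. Among classes of monotone concepts, those with this property are the subclasses of monotone $K$-CNF. In general there are many others, and the worst-case exponent is $K_0+K_1$ with a single exception.

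We do not know whether the factor of $\log n$ in Theorem 3 is ever needed. The larger open problem is whether $U(K_0,K_1)$ can always be learned with a size-free polynomial bound in polynomial time without queries. The tournament concepts of section 2 would be a natural first case. By Theorem 3, any obstacle must be computational.

## References

Blum, A. (1992). Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9(4):373–386.

Blum, A., Hellerstein, L., and Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50(1):32–40.

Frankl, P. (1982). An extremal problem for two families of sets. *European Journal of Combinatorics*, 3:125–127.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. In *Proceedings of the Twenty-Ninth Annual ACM Symposium on Theory of Computing*, pages 334–343.

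Gopalan, P., Nisan, N., Servedio, R. A., Talwar, K., and Wigderson, A. (2016a). Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. In *Innovations in Theoretical Computer Science*. arXiv:1508.02420.

Gopalan, P., Servedio, R. A., Tal, A., and Wigderson, A. (2016b). Degree and sensitivity: Tails of two distributions. arXiv:1604.07432.

Kalai, G. (1984). Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174.

Knop, A., Lovett, S., McGuire, S., and Yuan, W. (2021). Log-rank and lifting for AND-functions. In *Proceedings of the Fifty-Third Annual ACM Symposium on Theory of Computing*. arXiv:2010.08994.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108(2):212–261.

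Maass, W. and Turán, G. (1992). Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147.

Simon, H.-U. (1983). A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *Foundations of Computation Theory*, Lecture Notes in Computer Science 158, pages 439–444.
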